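# Equivalence in Nonrecursive Generative Datalog: One Key Variable versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Datalog extends Datalog with random draws in the heads of rules. Its semantics is invariant under logical equivalence, but programs that are logically different can still define the same statistical model. We ask whether this can be detected. We consider programs without recursion or negation whose distributions are fixed and have finite support and rational probabilities. Without random draws, equivalence of such programs has long been known to be decidable.

The answer depends on the number of variables that identify a draw. With two variables, equivalence is undecidable, even for programs that consist of one fair-coin rule and one conjunctive query. It follows that no effective proof system derives all equivalences, and that it is undecidable whether observations can be eliminated from a program. With one variable, equivalence is decidable, for arbitrary schemas and arbitrary joins, and so is every polynomial identity between query probabilities. The proof represents probabilities by finite templates with signed weights, which are unique once reduced. It also gives a dichotomy for the one-variable programs: computing the probability of a fixed Boolean combination of conjunctive queries is either in polynomial time or #P-hard.

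## 1. Introduction

A declarative language lets a system replace a program by any other program with the same meaning. In databases, this freedom rests on the decidability of equivalence for conjunctive queries [7] and for their unions [18], and hence for nonrecursive Datalog.

Bárány, ten Cate, Kimelfeld, Olteanu and Vagena [2] introduced *generative Datalog* to give probabilistic programming such a declarative basis. In their language a random draw is identified by the fact that it completes, whichever rule asks for it. As a result, logically equivalent programs define the same distribution.

Logical equivalence is not necessary, however. As an example, consider the following rules.

$$\mathrm{Coin}(x,\mathsf{Flip}[1/2])\leftarrow \mathrm{Unit}(x)\tag{1}$$
$$\mathrm{Alarm}\leftarrow \mathrm{Home}(x),\mathrm{Coin}(x,1)\tag{2}$$
$$\mathrm{Alarm}\leftarrow \mathrm{Shop}(x),\mathrm{Coin}(x,1)\tag{3}$$
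$$\mathrm{Alarm}\leftarrow \mathrm{Home}(x),\mathrm{Shop}(x)\tag{4}$$

Replacing $1$ by $0$ in Rule (3) changes the logical meaning of the program, but does not change the probability of Alarm on any database. If Rule (4) is removed, then the replacement does change that probability. Is there an algorithm that recognizes all valid replacements? If not, is there at least a complete set of transformation rules?

We answer these questions for nonrecursive programs with fixed finite rational distributions. The *width* of such a program is the largest number of variables in a head that contains a draw. The program above has width 1.

At width 2, both answers are negative. This holds even when the input is a bare set $V$, the only random rule is

$$E(x,y,\mathsf{Flip}[1/2])\leftarrow V(x),V(y),\tag{5}$$

and there is one further rule. The same construction bears on the *self-conjugacy* problem of [2, Section 6], which asks when a posterior can be produced by a chase without backtracking. We show that it is undecidable whether a posterior is defined by some generative program.

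At width 1, equivalence is decidable. The input relations may have any arity, and rule bodies may contain cycles, self-joins and constants. The difficulty is that one cannot choose which matches of a query a database has, since overlapping matches create further matches. We show that any prescribed system of matches can nevertheless be simulated exactly by a linear combination of polynomially many databases. This gives both a normal form and a polynomial-time versus #P-hard dichotomy for inference.

**Related Work.** Generative Datalog has been extended with continuous distributions [14] and with stable negation [1]. The work closest to our results falls into three categories.

The first is program equivalence. It is decidable for conjunctive queries under set semantics [7] and under bag semantics [8]. With recursion it is undecidable even without randomness [19]. Over tuple-independent databases with arbitrary input probabilities it coincides with ordinary equivalence, because the probabilities can be $0$ or $1$. Here the draws belong to the program, and the input cannot fix their values. Equivalence is also decidable for a class of loop-free imperative probabilistic programs with numerical inputs [9].

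The second is the complexity of inference. The dichotomy of Dalvi and Suciu [10] concerns unions of conjunctive queries when every relation is probabilistic and the probabilities are part of the input. Ours is incomparable with it. Our draws are attached to single values and have fixed distributions, but we allow deterministic relations and tests for every outcome of a draw. We obtain it by reduction to the theorem of Cai and Chen [4] on counting constraint satisfaction problems (#CSP).

The third is the logic MMSNP of Feder and Vardi [12], which is closely related to monadic disjunctive Datalog [3]. It asks whether a database has *some* coloring that avoids given patterns. Feder and Vardi proved that containment is decidable for this logic, and that its problems are computationally equivalent to finite CSPs. Our width-1 theorems are counterparts for the *probability* that a coloring avoids the patterns. Their passage to instances of high girth does not preserve this probability, so a different argument is needed.

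Our proofs borrow several ideas. Cutting patterns at single elements comes from [12], and expressing existential quantifiers by negative weights from [20]. Simulating equality by linear combinations of gadgets comes from [11, 17], and the uniqueness of twin-free templates from [16, 6, 21]. The undecidability proof combines a parity twist in the style of [5] with an encoding of tilings by reachability and universal formulas, as in [15].

**Organization.** Section 2 gives basic definitions, and Section 3 states the results. Section 4 treats width 2. Section 5 constructs the signed templates, and Section 6 proves the simulation theorem and the results on width 1. Section 7 discusses open problems and Section 8 concludes. Three routine proofs are in the appendix.

## 2. Preliminaries

**Programs.** We follow [2]. A generative Datalog program has an extensional (EDB) schema, an intensional schema, and a finite set of safe, negation-free rules. One argument of a head may be a term $\delta[\mathbf p]$, where $\delta$ is a parameterized discrete distribution.

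An instantiated head $R(\mathbf a,\delta[\mathbf p],\mathbf b)$ is a *key*. The semantics of [2] can be described as follows. Draw one value for each key, independently, and take the least set of facts that contains the input and is closed under the rules, with every term replaced by the value drawn for its key. A chase reveals these values as it needs them.

A program is *plain* if it is nonrecursive, and every term $\delta[\mathbf p]$ has constant parameters and denotes an explicitly given distribution with finite support and rational probabilities. Its *width* is the largest number of distinct variables in a head that contains such a term.

**Events and observations.** An *event* is a Boolean combination of Boolean conjunctive queries, possibly with constants, over the relations of a program. A program may come with an event $\Phi$ as its *observation*. This covers denial constraints and observed ground facts. An input is *legal* if $\Phi$ has positive probability, and the semantics is then conditioned on $\Phi$.

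**Structures and patterns.** A *structure* is a finite set of elements together with a set of facts of positive arity. Substructures need not be induced. Two elements are adjacent if they occur in a common fact, and this defines distance and connectedness.

A *palette* is a finite set of colors with positive rational probabilities $p(a)$ that sum to 1. A *pattern* is a connected colored structure with at least one fact. Homomorphisms preserve colors and roots whenever these are present.

Let $F$ be a finite set of patterns over a palette. Color the elements of a structure $I$ independently, and let

$$Z_F(I)=\Pr[\text{no pattern of }F\text{ has a homomorphism to the colored }I].$$

Since patterns are connected, $Z_F$ is multiplicative over disjoint unions, and $Z_F(\emptyset)=1$. By Dedekind's lemma on characters of monoids, distinct functions of the form $Z_F$ are linearly independent.

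**Counting CSPs.** Let $\mathcal F$ be a finite set of rational-valued functions, of various arities, on a finite domain. An instance of $\#\mathrm{CSP}(\mathcal F)$ is a product of applications of these functions to variables. The task is to sum this product over all assignments. Hardness always refers to polynomial-time Turing reductions.

**Theorem 2.1 (Cai and Chen [4]).** *For every such $\mathcal F$, the problem $\#\mathrm{CSP}(\mathcal F)$ is in polynomial time or is #P-hard.*

## 3. Equivalence of Programs

**Definition 3.1 (Equivalence).** Consider two programs with the same EDB schema and the same designated output relations. They are *equivalent* if they induce the same distribution on the output relations for every input that is legal for both.

Without observations, every input is legal.

**Theorem 3.2.** *Equivalence of plain programs of width 2 is undecidable. This holds for programs without observations that consist of Rule (5) and one rule $\mathrm{Goal}\leftarrow q$, where $q$ is a conjunction of $E$-atoms, possibly with constants, and the nullary relation $\mathrm{Goal}$ is the only output.*

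Inequivalence of plain programs is recursively enumerable, since one can try all inputs up to renaming of values. Hence equivalence is not recursively enumerable, and it has no sound and complete effective proof system.

Say that the observation of a program can be *eliminated* if the program is equivalent to a generative program without observations. The latter may be recursive and may use any discrete distributions.

**Theorem 3.3.** *It is undecidable whether the observation of a plain program of width 2 can be eliminated, even if it consists of two denial constraints and every input is legal.*

We prove these two theorems in Section 4. The next two are proved in Section 6.

**Theorem 3.4.** *Given plain programs of width at most 1 over a common EDB schema, events over them, and a rational polynomial in the probabilities of these events, it is decidable whether the polynomial vanishes on every input. Equivalence of plain programs of width at most 1 is decidable, with or without observations.*

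For example, one can decide whether two events are conditionally independent given a third on all databases.

**Theorem 3.5.** *Fix a plain program of width at most 1, without an observation, and an event. Computing the probability of the event from the input database is in polynomial time or is #P-hard.*

## 4. Programs of Width Two

We first compare the numbers of models of two universal sentences. We then express each sentence by one conjunctive query.

### 4.1 Counting Models

A *tiling system* has tiles $1,\dots,t$ with $t\ge2$, horizontal and vertical compatibility relations, and four sets of tiles that are allowed on the four borders. It is undecidable whether a tiling system tiles some nonempty finite rectangle [13].

For a sentence $\psi$, let $\#\psi(n)$ be the number of its models with domain $\{1,\dots,n\}$.

**Lemma 4.1.** *From a tiling system one can compute universal sentences $\psi_0$ and $\psi_1$ without equality, over one binary relation and some unary relations, such that $\#\psi_0(n)\ge\#\psi_1(n)$ for all $n$. The inequality is strict for some $n$ if and only if a tiling exists.*

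*Proof.* We use a binary relation $e$, unary *labels* $0,\dots,t$, and unary relations First and Last. Let $\mathrm{Next}(x,y)$ say that $e(x,y)$ holds and that the pair of labels of $x$ and $y$ is $(0,0)$, $(t,1)$, or $(j,j+1)$ with $0\le j<t$.

A *row* is an element with label $0$. A *column* is a tuple $\mathbf y=(y_1,\dots,y_t)$ in which $y_j$ has label $j$ and consecutive elements are related by Next. The pair of a row $x$ and a column $\mathbf y$ *carries* tile $j$ if $e(y_j,x)$ holds. All these conditions are quantifier-free. Let $\theta$ be the universal sentence that states the following.

1. Every element has exactly one label. First implies label $0$, and Last implies label $t$.
2. $\mathrm{Next}(x,y)$ implies $\neg\mathrm{First}(y)$.
3. If $\mathrm{Next}(x,y)$ and $\mathrm{Next}(x',y)$, then $\mathrm{First}(x)$ implies $\mathrm{First}(x')$, and $\mathrm{Next}(z,x)$ implies $\mathrm{Next}(z,x')$.
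4. Every pair of a row and a column carries a tile. If $\mathrm{Next}(x,x')$ holds for two rows, all tiles carried by $(x,\mathbf y)$ and $(x',\mathbf y)$ are vertically compatible. If $\mathrm{Next}(y_t,y'_1)$ holds for two columns, all tiles carried by $(x,\mathbf y)$ and $(x,\mathbf y')$ are horizontally compatible.
5. Every tile carried by $(x,\mathbf y)$ is allowed at the bottom if $\mathrm{First}(x)$, and at the top if $x$ has a Next-successor with label $1$. It is allowed on the left if $y_1$ has a Next-predecessor with label $0$, and on the right if $\mathrm{Last}(y_t)$.

Call a finite model of $\theta$ *complete* if some component of the undirected graph of Next meets both First and Last. We claim that a complete model exists if and only if a tiling exists.

Given a tiling with $a$ rows and $b$ columns, take a directed path with label sequence $0^a(1\cdots t)^b$. Mark its ends by First and Last, and add the facts $e(y_j,x)$ that record the tiles. These facts create no Next-edges, so the result is a complete model.

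Conversely, take a complete model, and let $R$ be the set of elements reachable from First by directed Next-paths. We show that $R$ is closed under predecessors. Suppose that $y\in R$ and $\mathrm{Next}(x',y)$. By item 2, $y$ has a predecessor $x\in R$. Either $x$ is in First or it has a predecessor in $R$, and in both cases item 3 gives $x'\in R$.

So $R$ is a union of components, and some directed path leads from First to Last. Its label sequence is $0^a(1\cdots t)^b$ with $a,b\ge1$. Choose one carried tile for each pair of a row and a column of this path. By items 4 and 5 this is a tiling, which proves the claim.

Now add a unary relation Bit, viewed as a Boolean function. Let $\psi_i$ state that $\theta$ holds, that Bit is equal at the two ends of every Next-edge, that it is $0$ on First, and that it is $i$ on Last.

Fix a model of $\theta$, and let $c$ be the number of its components that meet neither First nor Last. The model has $2^c$ expansions that satisfy $\psi_0$. It has $2^c$ expansions that satisfy $\psi_1$ if it is not complete, and none if it is complete. Summing over the models of $\theta$ proves the lemma. ∎

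### 4.2 Proof of Theorem 3.2

Write $\psi_i=\forall x_1\dots x_k\,\beta_i$, where $\beta_i$ is quantifier-free and $k\ge1$. Let $u$ be the number of unary relations. Let $\mathit{Con}$ consist of $0$, $1$, a new constant $c_*$, and a new constant $c_U$ for every unary relation $U$. The query $q_i$ has the following atoms.

1. The atoms $E(0,0,1)$, $E(0,1,1)$, $E(1,0,1)$ and $E(1,1,0)$, and the atom $E(c_*,c,0)$ for every $c\in\mathit{Con}$.
2. The atom $E(c_*,x_j,1)$ for every $j$.
3. The atoms $E(x_j,x_h,z_{jh})$ and $E(c_U,x_j,z_{Uj})$, for all $j$, $h$ and $U$.
4. An atom $E(z,z',z'')$ for every gate $z''=\mathrm{NAND}(z,z')$ of a circuit that computes $\neg\beta_i$. The inputs $z_{jh}$ and $z_{Uj}$ stand for $e(x_j,x_h)$ and $U(x_j)$. The variable of the output gate is replaced by $1$.

If the input $V$ does not contain $\mathit{Con}$, both queries are false. Otherwise, the atoms of item 1 hold with probability $\gamma=2^{-4-|\mathit{Con}|}$, and we condition on them. Each key receives exactly one value, so $E$ restricted to keys in $\{0,1\}^2$ is exactly the NAND table.

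The set $X=\{x: E(c_*,x,1)\}$ is a uniformly random subset of $V\setminus\mathit{Con}$. The draws with keys in $X\times X$ and in the sets $\{c_U\}\times X$ are independent of those used so far. They define a uniformly random structure on $X$, and $q_i$ holds if and only if this structure violates $\psi_i$. Therefore

$$\Pr[q_i]=\gamma\cdot\mathbb E_X\left[1-\frac{\#\psi_i(|X|)}{2^{|X|^2+u|X|}}\right].$$

By Lemma 4.1, $\Pr[q_0]\le\Pr[q_1]$ on every input, and the inequality is strict on some input if and only if a tiling exists. ∎

### 4.3 Proof of Theorem 3.3

Take Rule (5) and the rule $\mathrm{Out}(\mathsf{Flip}[1/2])\leftarrow V(x)$, with Out as the output. Observe $\neg(\mathrm{Out}(0)\wedge q_0)$ and $\neg(\mathrm{Out}(1)\wedge q_1)$. Every input is legal. On a nonempty input, the posterior probability of $\mathrm{Out}(1)$ is

$$\frac{1-\Pr[q_1]}{2-\Pr[q_0]-\Pr[q_1]}.$$

If there is no tiling, this is always $1/2$, and the observation can be dropped.

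If there is a tiling, the probability is smaller than $1/2$ on some input, and equal to $1/2$ on every one-element subset of that input. No generative program behaves in this way. Indeed, once the draws are fixed, its outcome is monotone in the input, so the probability of a fact cannot decrease when the input grows. ∎

## 5. Signed Templates

We now turn to width 1. Given a finite set $\mathit{Con}$ of constants, we split an input into two parts. The *ground part* consists of the facts over $\mathit{Con}$. The *main part* is the structure formed by the other facts. Its elements are the values outside $\mathit{Con}$, and the constants in its facts are absorbed into the relation names.

**Lemma 5.1.** *Consider a rational polynomial in the probabilities of events over plain programs of width at most 1. One can compute a set $\mathit{Con}$ and, for each of the finitely many ground parts, a rational combination $\sum_jc_jZ_{F_j}$ whose value on the main part equals the value of the polynomial.*

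So it suffices to understand the functions $Z_F$. Fix $m\ge1$ such that all patterns under consideration have at most $m$ facts. Let $d$ be $m$ times the largest arity.

### 5.1 States

Fix $F$. A *piece* is a connected, rooted, colored structure with between $1$ and $m$ facts, taken up to isomorphism. A *state* is a triple $(a,\tau,\lambda)$, where $a$ is a color, $\lambda\subseteq\tau$ are sets of pieces, and $\tau$ contains no rooted copy of a pattern of $F$. Its *sign* is $(-1)^{|\tau\setminus\lambda|}$, and its *weight* $w$ is $p(a)$ times its sign.

Intuitively, $\tau$ lists the pieces that are assumed to occur at an element, and $\lambda$ lists those that are allowed to occur.

Assign a state $(a_v,\tau_v,\lambda_v)$ to every element $v$ of a structure $I$. An *assembly at $v$* is a piece obtained as follows. Take a connected substructure $J$ of $I$ that contains $v$, called the *body*. Color it as assigned and root it at $v$. Attach to its elements $b$ fresh copies of pieces from $\tau_b$ whose root has color $a_b$. We require that $J$ has a fact or that at least two pieces are attached. Thus every attached piece has fewer facts than the assembly.

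A piece $P$ is *derived at $v$* if it has a homomorphism to an assembly at $v$ that has no more facts than $P$. The assignment is *valid* if every piece derived at any element $v$ belongs to $\lambda_v$. We discard the states that are not valid on a single element without facts, since no valid assignment uses them.

**Lemma 5.2.** *Validity has the following properties.*

1. *If $h:I\to I'$ is a homomorphism and $s$ is valid on $I'$, then $s\circ h$ is valid on $I$.*
2. *An assignment is valid if and only if it is valid on all substructures with at most $d$ elements.*
3. *If $I'$ and $I''$ share at most one element, then an assignment that is valid on both is valid on $I'\cup I''$.*

*Proof.* For item 1, replace the body of an assembly by its image under $h$. This gives an assembly with no more facts, to which the old one has a homomorphism. Item 2 holds because a body has at most $d$ elements.

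For item 3, let $P$ be derived at $v\in I'$ through an assembly $Q$ with body $J$. If $J\subseteq I'$, there is nothing to prove. Otherwise, since $J$ is connected, there is a shared element $z$, and the facts of $J$ outside $I'$ form a connected substructure $J''$ of $I''$ that contains $z$.

Let $Q''$ be $J''$ together with the pieces attached at its elements other than $z$. This is an assembly at $z$ in $I''$, so $Q''\in\lambda_z\subseteq\tau_z$. If $Q''$ contains all facts of $Q$, then $v=z$ and $P$ is derived at $v$ in $I''$. Otherwise $Q$ is an assembly at $v$ in $I'$, with $Q''$ attached at $z$. In both cases $P\in\lambda_v$. ∎

Item 3 fails for ordinary colorings, because a pattern can cross the shared element. Negative weights restore it. The next lemma shows that the resulting sums are still probabilities.

Suppose that some elements of $I$ are *pinned* to given states, and that all other elements have given colors. For unpinned $v$, define $\tau^*_v$ as the set of pieces derived at $v$, by induction on their number of facts. An unpinned element *fails* if a rooted copy of a pattern of $F$ is derived at it. A pinned element $v$ *fails* if a piece outside $\lambda_v$ is derived at it.

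**Lemma 5.3.** *Sum the product of the signs of the unpinned elements over all valid assignments that respect the pins and colors. The sum is $1$ if such an assignment exists, and $0$ otherwise. Such an assignment exists if and only if no element fails. Whether $v$ fails depends only on the ball of radius $m$ around $v$, with its pins and colors.*

*Proof.* The set $\mathrm{der}(v)$ of derived pieces depends only on the colors and the sets $\tau$, and is monotone in the latter. Fix the sets $\tau$. For an unpinned $v$, the sum of $(-1)^{|\tau_v\setminus\lambda|}$ over $\mathrm{der}(v)\subseteq\lambda\subseteq\tau_v$ is $1$ if $\tau_v=\mathrm{der}(v)$, and $0$ otherwise. So only $\tau^*$ contributes. The total is $1$ if no element fails, and $0$ otherwise.

If no element fails, then $\lambda=\tau=\tau^*$ on the unpinned elements gives a valid assignment. Conversely, every valid assignment satisfies $\tau^*_v\subseteq\tau_v$, by induction on the number of facts, and so no element fails.

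Finally, consider a piece with $k$ facts. A body with $j$ facts lies within distance $j$ of $v$, and the attached pieces have at most $\min(k-j,k-1)$ facts. By induction, whether the piece is derived at $v$ depends only on the ball of radius $k$. ∎

Without pins, $\tau^*_v$ is the set of pieces that have a homomorphism to the colored $I$ rooted at $v$. Indeed, the image of such a homomorphism is an assembly, and by induction every assembly maps to $I$. Averaging over colorings gives

$$Z_F(I)=\sum_{s\text{ valid on }I}\ \prod_v w(s_v).\tag{6}$$

### 5.2 Templates and Networks

A *cell* is a structure with domain $\{1,\dots,k\}$, where $1\le k\le d$. The *template* $T_F$ consists of the states, their weights and, for every cell $K$, the relation of all tuples of states that are valid on $K$.

A *network* $N$ consists of finitely many vertices and *constraints* $(K,\mathbf v)$, where $\mathbf v$ assigns a vertex to each position of $K$. A *solution* assigns states to the vertices so that every constraint receives a valid tuple. We write $Z_T(N)$ for the sum, over all solutions in a template $T$, of the product of the weights.

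For a structure $I$, let $\Gamma(I)$ be the network with a constraint $(K,\mathbf v)$ for every homomorphism $\mathbf v:K\to I$. By Lemma 5.2 and Equation (6),

$$Z_F(I)=Z_{T_F}(\Gamma(I)).\tag{7}$$

Two states are *twins* if exchanging one for the other at any single position of any cell never changes validity. Deleting one of two twins and adding its weight to the other preserves $Z_T$. So does deleting a state of weight zero. A template is *reduced* if neither step applies. The following is a version of known results [16, 6, 21].

**Lemma 5.4.** *If two reduced templates have the same value on all networks, then there is a bijection between their states that preserves weights and relations.*

Most networks are not of the form $\Gamma(I)$, so Lemma 5.4 does not yet apply to programs. The next section closes this gap.

## 6. Simulating Networks by Databases

**Theorem 6.1.** *Fix finite sets of patterns $F_1,\dots,F_r$ over the same schema, and form their templates with the same $m$ and $d$. From a network $N$ one can compute, in polynomial time, structures $I_\ell$ and rationals $c_\ell$ such that*

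$$Z_{T_{F_i}}(N)=\sum_\ell c_\ell\,Z_{F_i}(I_\ell)\qquad\text{for all } i=1,\dots,r.$$

The plan is to place the cells of $N$ far apart, connect them by long chains of a gadget, and extrapolate to chains of length zero. This requires a gadget with an invertible matrix. To obtain one, we first remove the distinctions between states that a network cannot use.

Let $S_i$ be the set of states for $F_i$, and let $S$ be the disjoint union of the $S_i$. In this section, an assignment into $S$ is valid if it takes its values in one $S_i$ and is valid there.

For a rooted structure $A$, a state $s\in S_i$, and a coloring $x$ of the non-root elements from the palette of $F_i$, let $\langle A,x\rangle(s)\in\{0,1\}$ be the sum of Lemma 5.3 with the root pinned to $s$. Gluing rooted structures at their roots multiplies these functions, by Lemma 5.2(3).

### 6.1 Sorts

For a rooted structure $A$, let $D(A)\subseteq S$ be the set of states that the root takes in valid assignments. A *sort* is a set of this form. In particular, $S$ is a sort. For every sort $D$, fix a structure $A_D$ with $D(A_D)=D$.

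A cell with sorts $D_1,\dots,D_k$ at its positions is *tight* if, for every $j$, every state of $D_j$ occurs at position $j$ of a valid tuple in $D_1\times\dots\times D_k$. A *tight network* has a sort at every vertex, such that all its constraints are tight. Its solutions must respect the sorts. We use two sources of tight networks.

**(a)** Every network can be made tight in polynomial time without losing solutions. Start with the sort $S$ everywhere. While a constraint is not tight at position $j$, replace the sort of that vertex by the $j$th projection of the valid tuples in $D_1\times\dots\times D_k$. This projection is a sort, as witnessed by the cell with $A_{D_1},\dots,A_{D_k}$ attached and root $j$.

**(b)** For every structure $I$, the network $\Gamma(I)$ becomes tight, with the same solutions in each $S_i$, if each element gets the sort of $I$ rooted at that element.

We now simplify each sort $D$, starting with all of its states and their original weights. Two remaining states of $D\cap S_i$ are *$D$-twins* if they are interchangeable at every position of sort $D$ in every tight cell, for all remaining states at the other positions. Tightness always refers to the original sorts.

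A *step* either deletes one of two $D$-twins from $D$ and adds its weight in $D$ to the other, or deletes from $D$ a state of weight zero.

- In *phase 1* we merge only states of the same color, and continue until no step applies. We call the remaining sets $D'$ and their weights $w'_D$.
- In *phase 2* we continue without the restriction on colors, until no step applies. We call the remaining sets $D''$ and their weights $w''_D$.

**Lemma 6.2.** *Take a tight network in which some vertices are pinned to states that survive a step. The step preserves the sum, over the solutions in $S_i$, of the product of the weights of the unpinned vertices. In phase 1, this also holds when the colors of the unpinned vertices are prescribed.*

*Proof.* Replacing a twin by its partner at one vertex changes each constraint one position at a time, so it preserves both solutions and non-solutions. Grouping the terms accordingly adds the two weights. In phase 1 the replacement also preserves colors. Terms that use a state of weight zero at an unpinned vertex vanish. ∎

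### 6.2 Separating States

The next lemma shows that any two surviving states can be distinguished by an ordinary colored database that excludes no state of their sort.

**Lemma 6.3.** *Let $s$ and $s'$ be distinct states of $D''\cap S_i$. There are a rooted structure $A$ with $D\subseteq D(A)$ and a coloring $x$ such that $\langle A,x\rangle(s)\ne\langle A,x\rangle(s')$.*

*Proof.* A *$j$-probe* is a rooted tight network with the following properties. It is obtained from disjoint cells by gluing them at single vertices in the shape of a tree. Every vertex other than the root either has a prescribed color or is pinned to a state of $S_i$ that survives phase 1 in its sort. In the union of the cells, every pin is at distance greater than $j$ from the root.

A probe with root sort $B$ defines a function on $B'\cap S_i$, namely the weighted sum of its solutions with the root pinned. Let $\mathcal V_j(B)$ be the linear span of these functions. It contains the constants, and it is closed under products, since probes can be glued at their roots.

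*Moving the pins away.* We claim that, for all $j$ and $B$, the space $\mathcal V_j(B)$ separates every two states that are not $B$-twins after phase 1. For $j=0$, take a cell that witnesses the difference and pin its other positions.

Assume the claim for $j$. After phase 1, distinct states of the same color are not twins. Being an algebra that separates them, $\mathcal V_j(B)$ induces all functions on the states of $B'$ of any one color. Hence a pin $t$ at a vertex of sort $B$ can be simulated as follows. Prescribe the color of $t$, and attach a combination of $j$-probes whose value is $1/w'_B(t)$ at $t$ and $0$ at the other states of that color. Doing this for every pin of a $0$-probe expresses it as a combination of $(j+1)$-probes. This proves the claim.

The states $s$ and $s'$ are not twins after phase 2, and so they are not twins after phase 1. Thus some $2m$-probe separates them. By Lemma 6.2, we may evaluate it with the original sorts and weights.

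*Removing the sorts.* By Lemma 5.3, the indicator of a sort $B$ on $S_i$ is

$$1-\prod_x\bigl(1-\langle A_B,x\rangle\bigr).$$

Expand this expression at each unpinned non-root vertex. By Lemma 5.2(3), the probe becomes a linear combination of sums of the kind in Lemma 5.3. In each of them, the structure is the union of the cells with copies of $A_B$ attached at vertices of sort $B$.

One of these structures, say $\widehat A$ with its pins and colors, separates $s$ and $s'$. Moreover, $D\subseteq D(\widehat A)$ when pins and colors are ignored. Indeed, by tightness every state of $D$ extends along the tree to a solution that respects the sorts, and then to all the attached copies.

*Removing the pins.* Suppose that the value of $\widehat A$ is $1$ at $s$ and $0$ at $s'$. Some element $v$ fails when the root has state $s'$. It is within distance $m$ of the root, because otherwise it would also fail for $s$.

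Let $A$ be the substructure induced by the ball of radius $2m$ around the root, with the inherited coloring $x$. It contains no pins. The element $v$ still fails for $s'$, so $\langle A,x\rangle(s')=0$. Restricting valid assignments shows that $\langle A,x\rangle(s)=1$ and $D\subseteq D(A)$. ∎

### 6.3 Bridges

The *matrix* of a structure with two roots has as its entry $(s,s')$ the sum, over the valid assignments with these root states, of the product of the weights of the non-root elements.

**Lemma 6.4.** *For every sort $D$ there is a structure $L_D$ with two distinct roots, called a* bridge, *with the following properties. The set of states that each root takes in valid assignments is $D$. The restriction $M_D$ of its matrix to $D''\times D''$ is invertible.*

*Proof.* Let $A$ be obtained by gluing, at their roots, $A_D$ and the structures of Lemma 6.3 for all pairs of states and all $i$. Then $D(A)=D$.

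For $s\in D\cap S_i$, let $X_s$ be the set of colorings $x$ with $\langle A,x\rangle(s)=1$. It is a product of nonempty sets, one for each glued part. For distinct $s,s'\in D''\cap S_i$ some factor differs, and so $X_s\ne X_{s'}$. Every coloring has positive probability. Therefore

$$\Pr[X_s\cap X_{s'}]<\sqrt{\Pr[X_s]\,\Pr[X_{s'}]}.\tag{8}$$

Let $A^n$ consist of $n$ copies of $A$ glued at the root. Form $L_D$ from $A^n$ by adding a second root, and by copying every fact that contains the first root, with all its occurrences replaced by the second root.

There is a homomorphism $A^n\to L_D$ for each of the two roots, and a homomorphism $L_D\to A^n$ that identifies them. By Lemma 5.2(1), each root takes exactly the states of $D$.

By Lemma 5.3, $M_D(s,s')$ is the probability that a random coloring admits a valid assignment with root states $s$ and $s'$. The three homomorphisms give

$$M_D(s,s)=\Pr[X_s]^n,\qquad 0\le M_D(s,s')\le\Pr[X_s\cap X_{s'}]^n.$$

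Entries between different sets $S_i$ are zero. Divide each row and each column by the square root of its diagonal entry. By (8), the resulting matrix tends to the identity as $n$ grows. So $M_D$ is invertible for large $n$. ∎

### 6.4 Proof of Theorem 6.1

We use the following form of interpolation.

**Lemma 6.5.** *Fix an invertible rational matrix $Y$ and an integer $\ell_0\ge1$. Given $e$ in unary, one can compute in polynomial time rationals $c_\ell$, for $\ell_0\le\ell\le\mathrm{poly}(e)$, such that $P(\mathrm{Id})=\sum_\ell c_\ell P(Y^\ell)$ for every polynomial $P$ of degree at most $e$ in the entries of a matrix.*

We prove slightly more than the theorem. Let $N$ be a tight network with sorts $D_v$, and let integers $k_v\ge0$ be given in unary. We may assume that every vertex occurs in a constraint, by adding the one-element cell without facts. We express the sum

$$\sum_s\ \prod_v w''_{D_v}(s_v)^{\,1-k_v}\tag{9}$$

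in the required form, where $s$ ranges over the solutions with $s_v\in D_v''\cap S_i$. By (a) and Lemma 6.2, the theorem is the case in which every $k_v$ is $0$.

A *chain* of sort $D$ consists of $\ell$ copies of $L_D$ in series. The structure $I_\ell$ has the following parts:

- an element, called a *hub*, for every vertex $v$;
- a fresh copy of $K$ for every constraint $(K,\mathbf v)$;
- a chain of sort $D_{v_j}$ from position $j$ of this copy to the hub of $v_j$, for every $j$;
- $k_v$ chains of sort $D_v$ from the hub of $v$ to itself.

Let $\ell\ge d+2$. A substructure with at most $d$ elements misses an inner junction of every chain. It is therefore built from substructures of the bridges and of the copied cells, by unions that share at most one element. By Lemma 5.2, an assignment into $S_i$ is valid on $I_\ell$ if and only if it is valid on every bridge and every copied cell.

Consequently, these assignments are the solutions of the network made of the copied cells and a copy of $\Gamma(L_D)$ for every bridge. Give the elements of each bridge the sorts from (b). Both roots get the sort $D$, so this network is tight.

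Now apply Lemma 6.2 to the whole network, and also to each bridge with its roots pinned. We find that $Z_{F_i}(I_\ell)$ can be computed with states in $D''$ and weights $w''_D$ at the roots of the bridges, and with a factor $M_D$ for every bridge. Let $W_D$ be the diagonal matrix of $w''_D$, which is invertible. A chain then contributes the matrix

$$(M_DW_D)^{\ell-1}M_D=(M_DW_D)^\ell\,W_D^{-1}.$$

Let $Y$ be the block-diagonal matrix with the blocks $M_DW_D$. It is invertible and does not depend on $N$. We have shown that $Z_{F_i}(I_\ell)=P_i(Y^\ell)$, where the polynomial $P_i$ does not depend on $\ell$ and its degree is at most the number of chains.

In $P_i(\mathrm{Id})$, every chain contributes $W_D^{-1}$. A chain from a position to a hub then forces their states to agree, and cancels the weight of the position. A chain from a hub to itself contributes $1/w''_{D_v}(s_v)$. Thus $P_i(\mathrm{Id})$ is the sum (9). Lemma 6.5 with $\ell_0=d+2$ completes the proof, with coefficients that do not depend on $i$. ∎

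### 6.5 Proof of Theorem 3.4

We can now state the normal form.

**Theorem 6.6.** *Let $F_1$ and $F_2$ be finite sets of patterns over the same schema, and form their templates with the same $m$ and $d$. Then $Z_{F_1}=Z_{F_2}$ if and only if the templates become isomorphic, weights included, when they are reduced.*

*Proof.* If they become isomorphic, apply Equation (7). Conversely, if $Z_{F_1}=Z_{F_2}$, then by Theorem 6.1 the templates have the same value on all networks, and Lemma 5.4 applies. ∎

**Example 6.7.** Consider Rules (1)–(4), and for brevity assume that every element is a unit. Coin value $0$ allows an element to be a home or a shop, but not both. By inclusion–exclusion it corresponds to three states: "may be a home", "may be a shop" and "may be neither". Their weights are $1/2$, $1/2$ and $-1/2$. Coin value $1$ contributes the third state with weight $1/2$, so that state cancels. In the modified program, the two coin values give the first two states directly. The reduced templates coincide.

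The condition of Theorem 6.6 can be tested, since the templates of Section 5 are finite and computable. The sorts and bridges are needed only for its correctness.

Now consider a polynomial as in Theorem 3.4. For every ground part, compute the combination of Lemma 5.1, and use Theorem 6.6 to collect equal functions $Z_F$. Up to isomorphism and isolated elements, which do not affect $Z_F$, every structure is the main part of an input with this ground part. By linear independence, the polynomial vanishes on all inputs if and only if all collected coefficients are zero.

For equivalence, let $\Phi_1$ and $\Phi_2$ be the two observations. For every output relation $O$, add a fresh EDB relation $\mathrm{Watch}_O$ of the same arity. Let $\Psi$ be the event that no $O$ shares a tuple with $\mathrm{Watch}_O$.

On a fixed input, the probabilities of avoiding given sets of output facts determine the output distribution, by inclusion–exclusion. Hence the programs are equivalent if and only if

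$$\Pr\nolimits_1[\Psi\wedge\Phi_1]\cdot\Pr\nolimits_2[\Phi_2]=\Pr\nolimits_2[\Psi\wedge\Phi_2]\cdot\Pr\nolimits_1[\Phi_1]$$

on all inputs over the extended schema. Both sides vanish when the input is illegal for either program. This is a polynomial identity, and so it is decidable. ∎

### 6.6 Proof of Theorem 3.5

First fix one set $F$, and take $r=1$. Define a set $\mathcal F$ of functions on the domain $\{(D,s): D\text{ a sort},\ s\in D''\}$. It contains the unary function $(D,s)\mapsto1/w''_D(s)$. For every tight cell, it also contains the indicator of the valid tuples that have the sorts of that cell. We show that computing $Z_F$ is polynomial-time equivalent to $\#\mathrm{CSP}(\mathcal F)$.

Take an instance of $\#\mathrm{CSP}(\mathcal F)$. A variable that occurs in no cell contributes a factor that we compute directly. If a variable occurs with two different sorts, the value is zero. Otherwise the instance is a tight network, and its value is the sum (9), where $k_v-1$ is the number of applications of the function $1/w''$ to $v$. By Section 6.4, this sum is computable with an oracle for $Z_F$.

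Conversely, given $I$, make $\Gamma(I)$ tight by (a), and apply the function $1/w''$ to every vertex $\ell-1$ times. The value of this instance is (9) with $k_v=\ell$. This is a polynomial of degree at most the number of vertices in the entries of the $\ell$th power of $\mathrm{diag}(1/w'')$. By Lemma 6.5, its values for $\ell\ge1$ yield its value for $\ell=0$, which is $Z_F(I)$.

By Theorem 2.1, every $Z_F$ is in polynomial time or #P-hard.

Finally, fix a program and an event. For every ground part, write the probability as $\sum_{j=1}^q c_jZ_{F_j}$, with distinct functions $Z_{F_j}$ and nonzero coefficients. If all these functions are in polynomial time, then so is the probability.

Otherwise, fix a ground part for which one of them is #P-hard. By linear independence, there are fixed structures $J_1,\dots,J_q$ such that the matrix $(Z_{F_j}(J_h))_{h,j}$ is invertible. The probabilities on the disjoint unions of $I$ and $J_h$ are

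$$\sum_j Z_{F_j}(J_h)\cdot c_jZ_{F_j}(I),\qquad h=1,\dots,q.$$

Solving this linear system gives every $Z_{F_j}(I)$. So the probability is #P-hard. ∎

## 7. Extensions and Future Work

### 7.1 Draws on Stored Tuples

Rule (5) draws a value for every pair in a Cartesian product. An intermediate class allows several variables in a key, provided that they occur together in one EDB atom. Our results do not settle this class when the other rules have arbitrary bodies. The proof of Lemma 4.1 needs a draw on every pair. The proof of Lemma 6.4 needs the copied facts to carry no draws of their own.

### 7.2 Richer Distributions and Constraints

Theorems 3.4 and 3.5 do not cover distributions with infinite support, parameters read from the database, or observations that are arbitrary first-order sentences. The negative results apply to every language that contains the programs of Section 4.

### 7.3 Complexity

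The templates can be very large, and we have not determined the complexity of equivalence at width 1. We also do not give a procedure that tells on which side of the dichotomy an event lies.

## 8. Concluding Remarks

For nonrecursive generative Datalog with fixed finite rational distributions, the decidability of equivalence depends on the width. With one key variable, query probabilities are combinations of finite signed templates with unique reduced forms. This decides equivalence and gives a dichotomy for inference. With two key variables, one fair-coin rule and one conjunctive query make equivalence undecidable, so no effective calculus can extend the logical transformations of [2] to a complete one.

## Appendix A. Additional Proofs

### A.1 Proof of Lemma 5.1

Let $\mathit{Con}$ contain all constants of the programs and events, and the supports of all their distributions. Since the width is at most 1, every key that a rule can request contains at most one value outside $\mathit{Con}$, possibly repeated.

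For such a value $v$, let its color be the tuple of draws for all keys that contain $v$ and otherwise only constants. These colors are independent and identically distributed over a finite palette. There are finitely many keys over $\mathit{Con}$ alone. Fix their draws, and fix the ground part.

Since the program is nonrecursive, every conjunctive query unfolds into a finite union of conjunctions of EDB atoms and of conditions "this key has this value". Split into cases according to which variables equal which constants of $\mathit{Con}$. By safety, each remaining variable occurs in an EDB atom. Split further according to the colors of these variables.

The query now says that one of finitely many colored structures has a homomorphism to the colored main part. A structure has such a homomorphism if and only if each of its components does. So every event is a Boolean combination of statements "the pattern $P$ has no homomorphism". Its indicator is an integer combination of products of the indicators of these statements, and the expectation of each product is a function $Z_F$. Averaging over the fixed draws gives a rational combination of such functions.

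Finally, $Z_F\cdot Z_{F'}=Z_{F''}$ over the product palette. Here $F''$ consists of the patterns whose first color components form a pattern of $F$, or whose second color components form a pattern of $F'$. The constant $1$ is $Z_\emptyset$. This handles polynomials. ∎

### A.2 Proof of Lemma 5.4

Let the templates have state sets $S_1$ and $S_2$, and weights $w_1$ and $w_2$. Given integers $n_s\ge1$ for $s\in S_1$, take a set $U$ and a map $\pi:U\to S_1$ whose fibers have sizes $n_s$. Call $g:U\to S_i$ *faithful* if, for every cell and every tuple $\mathbf v$ over $U$, the tuple $g(\mathbf v)$ is valid exactly when $\pi(\mathbf v)$ is.

The indicator of faithfulness is a product of constraint indicators and their complements. Expanding it gives an integer combination of networks on $U$ that does not depend on $i$. Hence the sum of $\prod_v w_i(g(v))$ over the faithful maps $g$ is the same for $i=1$ and $i=2$.

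If $g$ is faithful and $g(v)=g(v')$, then $\pi(v)$ and $\pi(v')$ are twins, and so they are equal. Take $n_s=1$ for all $s$. The faithful maps into $S_1$ are then bijections, and $\pi$ is one of them. Their sum is a positive multiple of $\prod_sw_1(s)$, which is nonzero. So there is a faithful map into $S_2$, and $|S_1|\le|S_2|$. By symmetry, $|S_1|=|S_2|$.

For general $n_s$, a faithful map sends distinct fibers to disjoint sets, and so it is constant on each fiber. Therefore

$$\sum_{\alpha}\prod_s w_1(\alpha(s))^{n_s}=\sum_{\beta}\prod_s w_2(\beta(s))^{n_s},$$

where $\alpha:S_1\to S_1$ and $\beta:S_1\to S_2$ range over the isomorphisms of the relations. Exponential functions of $(n_s)$ with distinct vectors of nonzero bases are linearly independent. The vector $w_1$ occurs on the left with a positive coefficient. So some $\beta$ satisfies $w_2\circ\beta=w_1$. ∎

### A.3 Proof of Lemma 6.5

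Let $Y$ have size $q\times q$. The polynomials of degree at most $e$ in $q^2$ variables form a space of dimension at most $(e+1)^{q^2}$. The operator $(\Lambda P)(X)=P(YX)$ on this space is invertible, so its characteristic polynomial $\chi(z)$ has a nonzero constant term.

Compute the inverse $h(z)$ of $z^{\ell_0}$ modulo $\chi$, and write $z^{\ell_0}h(z)=\sum_\ell c_\ell z^\ell$. This takes polynomial time by rational linear algebra. By the Cayley–Hamilton theorem, $P=\sum_\ell c_\ell\Lambda^\ell P$. Evaluating at $X=\mathrm{Id}$ proves the lemma. ∎
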